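# The Best Convergence Exponent for Learning a Normal Class Mean from Mislabeled Samples by Equivariant Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—A stochastic approximation algorithm for a class mean corrects its current estimate by a function of the difference between that estimate and the new sample. This paper asks how fast any algorithm of this form can learn the true mean when some samples are mislabeled. For $m\ge2$ normal classes with a common known covariance, unknown means and unknown mislabeling probabilities, the best exponent of pathwise convergence is $\gamma^*=1/(2+2\lceil\log_2m\rceil)$ in every dimension. Consider any compact parameter set on which the means are distinct, every class occurs under the given label, and the correct class is the most frequent one. On that set a single algorithm has error $O(t^{-\gamma^*}\log t)$ with any prescribed probability less than one. Conversely, for every algorithm and every $\gamma>\gamma^*$, the error is $O(t^{-\gamma})$ with probability zero at almost every parameter value.**

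## I. INTRODUCTION

Pathak-Pal and Pal [1] showed that labeling errors drive the usual stochastic approximation estimate of a class parameter to a convex combination of the parameters of all $m$ classes. As a remedy they considered restrictive updating, in which a sample far from the current estimate is discarded (see also Chien [2]). They found that this can reduce the error, but that the limit is still not the true value [1], [3].

For a class mean, both procedures have the same form, provided that the thresholds are fixed in advance. Each class is learned separately, only its current estimate is stored, and a new sample enters only through its difference from that estimate. It is natural to ask whether some algorithm of this form learns the true mean, and if so, how fast.

Related work does not settle the question. Recursive methods for mixtures [4]–[6] store estimates of all the components, and under regularity conditions they attain the rate $t^{-1/2}$. Consistent estimators under mean-shift contamination [7] work with the whole sample. The theory of inference with limited memory [8], [9] counts states or bits, and so does not apply to one real vector.

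For normal classes with a common known covariance, we show that the true mean can be learned and find the best exponent, in the sense stated in the abstract. It is $1/4$ for two classes, $1/6$ for three or four, and $1/8$ for five to eight. The lower bound covers arbitrary measurable, time-varying correction rules.

The mechanism is as follows. The expected correction at one step is linear in the mixture from which the samples are drawn, whereas an equation satisfied by the true mean for all mixtures must have degree at least $m$. Small oscillations of the estimate serve as temporary memory and produce nonlinear terms. Each level of nested oscillation can double the degree, and each level amplifies the noise.

The construction borrows several ideas. Steering a family of systems by Lie brackets comes from ensemble control [10], [11]. High-order commutator formulas are given in [12], [13], and recursively nested commutators appear in the Solovay–Kitaev algorithm [14]. The function that locates the means is a variant of Lindsay's moment determinants [15]. To our knowledge, the exponent and the lower bound are new.

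## II. STATEMENT OF THE PROBLEM

Consider $m\ge2$ classes and a feature vector in $\mathbb R^N$. We assume the following.

- A1) Class $j$ is normal with unknown mean $\mu_j$, and the means are distinct.
- A2) The classes have a common known nonsingular covariance matrix, which we take to be the identity.
- A3) The samples $X_1,X_2,\dots$ carrying label 1 are independent and identically distributed.

The object is to learn $\mu_1$. By an *algorithm* we mean a recursion

$$\theta_1=X_1,\qquad \theta_{t+1}=\theta_t+\psi_t(X_{t+1}-\theta_t),\tag{1}$$

where the $\psi_t:\mathbb R^N\to\mathbb R^N$ are arbitrary Borel maps. These are exactly the updating rules $\theta_{t+1}=f_t(\theta_t,X_{t+1})$ that are equivariant, that is, independent of the choice of origin. Some such requirement is needed, since otherwise further statistics could be stored in the digits of $\theta_t$.

The basic algorithm of [1] has $\psi_t(y)=a_ty$. The restrictive one has $\psi_t(y)=a_ty\,1\{y'B_ty\le\lambda_t^2\}$ when $B_t$ and $\lambda_t$ are nonrandom.

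Throughout, $C$ denotes a constant that may change from line to line, and

$$d=\lceil\log_2m\rceil,\qquad \gamma^*=\frac1{2d+2}.$$

## III. A MODEL FOR LABELING ERRORS

As in [1], we use Chittineni's model [16].

- A4) Given the true class, the label is independent of the features. The probability $\epsilon_j$ that a sample labeled 1 belongs to class $j$ is positive and unknown.

With $\phi$ the standard normal density, $X_t$ then has density

$$p(x)=\int\phi(x-u)\,d\nu(u),\qquad \nu=\sum_{j=1}^m\epsilon_j\delta_{\mu_j}.$$

Let $\Omega$ be the set of parameter values $(\epsilon_2,\dots,\epsilon_m,\mu_1,\dots,\mu_m)$, equipped with Lebesgue measure. Let $\Omega_1$ be the subset on which $\epsilon_1>\epsilon_j$ for all $j\ge2$.

Denote by $\mathcal P_r$ the space of functions

$$P(\theta;\nu)=\int\!\cdots\!\int Q(u_1-\theta,\dots,u_r-\theta)\,d\nu(u_1)\cdots d\nu(u_r),$$

where the *kernel* $Q$ is a real polynomial. The space $\mathcal P_0$ consists of the constants. These spaces increase with $r$, are closed under differentiation in $\theta$, and satisfy $\mathcal P_r\mathcal P_{r'}\subset\mathcal P_{r+r'}$. Let $\mathcal V_r$ be the space of vector fields in $\theta$ whose components lie in $\mathcal P_r$.

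Every $A\in\mathcal V_1$ can be estimated without bias from one sample. Replace each monomial $\prod v_i^{k_i}$ of its kernel by the Hermite product $\prod \mathrm{He}_{k_i}(v_i)$, and call the result $A^*$. Then

$$E\,A^*(X_t-\theta)=A(\theta;\nu).\tag{2}$$

## IV. CONVERGENCE TO THE TRUE MEAN

Write $e^{\tau V}$ for the time-$\tau$ flow of a vector field $V$, and $[A,B]=(DB)A-(DA)B$ for the Lie bracket. We use the following known result. It is the Rashevsky–Chow theorem for a free nilpotent group; see [12], [13] for explicit formulas.

*Lemma 1:* Let $Z$ be a Lie polynomial in noncommuting symbols $A_1,\dots,A_q$. For every $M$, the formal series $e^Z$ agrees through degree $M$ with a finite product of factors $e^{cA_i}$, $c\in\mathbb R$.

Three further lemmas are needed.

*Lemma 2:* For $r\ge1$, every field in $\mathcal V_{2r}$ is a finite sum of brackets of pairs of fields in $\mathcal V_r$.

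*Proof:* Since monomial kernels factor, it suffices to treat $fg\,e_i$, where $f,g\in\mathcal P_r$ and $e_i$ is a coordinate vector. The operator $\partial=\partial/\partial\theta_i$ acts on kernels as a directional derivative, so it maps $\mathcal P_r$ onto itself. Choose $G\in\mathcal P_r$ with $\partial G=g$. Then

$$fg\,e_i=[fe_i,Ge_i]+(\partial f)G\,e_i.$$

Repeat the argument with the last term. The process stops because $f$ is a polynomial in $\theta$. ∎

Fix a compact set $K\subset\Omega_1$. The estimates in the next two lemmas are uniform on $K$, and the constructions do not depend on the point of $K$.

Let $\chi(\theta)$ be a smooth, compactly supported function equal to one on a large open ball. Put $\mathcal L_0=\chi\mathcal V_1$, and let $\mathcal L_{k+1}$ be the span of the brackets of pairs from $\mathcal L_k$. By Lemma 2, every field in $\mathcal V_{2^k}$ agrees on the ball with a field in $\mathcal L_k$.

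*Lemma 3:* Let $V\in\mathcal L_k$ and $M\ge2$. For small $s>0$ there is a list of $O(s^{-k})$ maps $e^{\tau A}$, with $\tau=O(s)$ and $A$ in a fixed finite subset of $\mathcal L_0$, such that in the $C^2$ norm

1. the composition of the whole list is $e^{sV}+O(s^M)$;
2. the composition of any initial segment is $\mathrm{id}+O(s)$.

*Proof:* The case $k=0$ is trivial. For $k\ge1$, put $n=\lceil1/s\rceil$ and $h=s/n$, so that $\sqrt h\sim s$. Write $V=\sum[A_i,B_i]$ with $A_i,B_i\in\mathcal L_{k-1}$.

By Lemma 1 and Taylor's formula in $\sqrt h$, the map $e^{hV}$ is within $O(s^{M+1})$ of a composition of a fixed number of maps $e^{\sqrt hA}$, with fixed fields $A\in\mathcal L_{k-1}$. Replace each of these by the list supplied by induction, with accuracy $M+1$. This gives a block of $O(s^{1-k})$ maps. Its initial segments are $\mathrm{id}+O(s)$, and its composition is $G=e^{hV}+O(s^{M+1})$.

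Repeat the block $n$ times. Since $e^{hV}=\mathrm{id}+O(h)$ in $C^3$, the errors $r_i=\|G^i-e^{ihV}\|_{C^2}$ satisfy

$$r_{i+1}\le(1+Ch)r_i+Cs^{M+1}\tag{3}$$

as long as $r_i\le1$. Hence $r_i=O(s^M)$ for $i\le n$, and both assertions follow. ∎

*Lemma 4:* Let $V\in\mathcal V_{2^k}$, $0<\gamma\le1/(2k+2)$ and $R>0$. For large $T$ there are maps $\psi_T,\dots,\psi_{2T-1}$ with the following property. Suppose that $\theta_T=\theta$ and that the orbit $\{e^{\tau V}\theta:0\le\tau\le1\}$ lies in the ball of radius $R$. Then, with probability at least $1-C/\log^2T$,

$$|\theta_{2T}-e^V\theta|\le CT^{k\gamma-1/2}\log T,$$

and every $\theta_t$ with $T\le t\le2T$ is within $CT^{-\gamma}\log T$ of the orbit.

*Proof:* Take $\chi=1$ on the ball of radius $R+2$, and replace $V$ by the corresponding field in $\mathcal L_k$. Put $s=1/\lceil T^\gamma\rceil$, and fix $M$ with $\gamma(M-1)\ge1$.

Repeat the list of Lemma 3 a total of $1/s$ times. This gives $n_T=O(s^{-k-1})=O(\sqrt T)$ flows. Divide each into $\lfloor T/n_T\rfloor$ equal parts, and append identity maps to obtain exactly $T$ maps $e^{a_t\chi A_t}$, $T\le t<2T$. Here $A_t$ belongs to a fixed finite subset of $\mathcal V_1$, and

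$$|a_t|\le\bar a=Cs^{-k}/T.$$

Let $\Psi_t$ be the composition of the first $t-T$ of these maps. Arguing as in (3), we get $\Psi_{2T}=e^V+O(1/T)$. Moreover, each $\Psi_t$ is within $O(s)$ in $C^2$ of some $e^{\tau V}$ with $0\le\tau\le1$. Thus $\Psi_t$ and $\Psi_t^{-1}$ have uniformly bounded first and second derivatives.

Set $\psi_t=a_tA_t^*$. Consider first the auxiliary recursion whose increments are multiplied by $\chi(\theta_t)$. By (2), it satisfies

$$\theta_{t+1}=e^{a_t\chi A_t}\theta_t+a_t\zeta_t+O(\bar a^2),$$

where the $\zeta_t$ are martingale differences with bounded conditional second moments. By Taylor's formula, the increment of $W_t=\Psi_t^{-1}(\theta_t)$ is a martingale difference of variance $O(\bar a^2)$ plus a remainder $O(\bar a^2(1+|\zeta_t|^2))$.

Now $\bar a\sqrt T=O(T^{k\gamma-1/2})=O(T^{-\gamma})$. The inequalities of Doob and Markov therefore give

$$\Pr\Big\{\max_t|W_t-\theta|>\bar a\sqrt T\log T\Big\}\le C/\log^2T.$$

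Outside this event, $\theta_t=\Psi_t(W_t)$ satisfies the stated bounds. In particular it stays where $\chi=1$, so the auxiliary recursion coincides with (1). ∎

*Proposition 1:* Assume A1)–A4). Let $K\subset\Omega_1$ be compact, $\eta>0$ and $0<\gamma\le\gamma^*$. There is an algorithm such that, at every point of $K$ and with probability at least $1-\eta$,

$$\theta_t-\mu_1=O(t^{-\gamma}\log t)\quad\text{as }t\to\infty,\tag{4}$$

$$\theta_t-\mu_1=O(t^{d\gamma-1/2}\log t)\quad\text{along }t=2^j.\tag{5}$$

*Proof:* We first construct a field that is attracted to $\mu_1$ locally. Let

$$U(\theta;\nu)=\int\prod_{i<l}|u_i-u_l|^2\prod_{i=1}^m|u_i-\theta|^2\,d\nu(u_1)\cdots d\nu(u_m).$$

Then $U\in\mathcal P_m$. Only the permutations of $(\mu_1,\dots,\mu_m)$ contribute to the integral, so

$$U=m!\,\prod_j\epsilon_j\,\prod_{i<l}|\mu_i-\mu_l|^2\,\prod_j|\mu_j-\theta|^2.$$

By compactness there are $r,\lambda>0$ such that $V=-\lambda\nabla U\in\mathcal V_{2^d}$ satisfies $(\theta-\mu_1)\cdot V\le-|\theta-\mu_1|^2$ whenever $|\theta-\mu_1|\le r$, throughout $K$. On that ball,

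$$|e^{\tau V}\theta-\mu_1|\le e^{-\tau}|\theta-\mu_1|.\tag{6}$$

Next we construct a field that brings the estimate into the ball. Let $\bar\mu=\int u\,d\nu$. Since $\mu_1$ is the heaviest atom of $\nu$, the continuous function $\mu_1-\bar\mu$ on $K$ is determined by the central moments of $\nu$. By the Stone–Weierstrass theorem, it is within $r/4$ on $K$ of a vector polynomial $\Pi$ in finitely many of them. Central moments are polynomials in the moments about $\theta$, so

$$V_0=\lambda_0(\bar\mu+\Pi-\theta)$$

belongs to $\mathcal V_{2^k}$ for some $k$. Choose $R_0$ with $\Pr\{|X_1|>R_0\}\le\eta/2$ on $K$. Then choose $\lambda_0$ so that $e^{V_0}$ maps the ball of radius $R_0$ to within $r/2$ of $\mu_1$.

Let $j_0$ be large, and take $\psi_t=0$ for $t<2^{j_0-1}$. For $T=2^{j_0-1}$, apply Lemma 4 to $V_0$ with exponent $1/(2k+2)$. For each $T=2^j$ with $j\ge j_0$, apply it to $V$ with exponent $\gamma$.

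The total probability of failure is at most $\eta/2+C\sum_{j\ge j_0-1}j^{-2}\le\eta$. If no failure occurs, induction and (6) show that the errors $r_j=|\theta_{2^j}-\mu_1|$ satisfy

$$r_j\le r,\qquad r_{j+1}\le e^{-1}r_j+Cj\,2^{j(d\gamma-1/2)}\qquad(j\ge j_0).$$

Since $e^{-1}<2^{-1/2}$, this proves (5). The last assertion of Lemma 4, together with (6) and $d\gamma-\frac12\le-\gamma$, gives (4). ∎

### Implications of Proposition 1

1) Taking $\gamma=\gamma^*$ gives the rate announced in the abstract.

2) Taking $\gamma$ small gives an exponent arbitrarily close to $1/2$ at the times $2^j$, at the cost of larger oscillations between them.

3) For $m=2$ and $N=1$, let $M_k=\int(u-\theta)^k\,d\nu$. The field $V$ is a positive multiple of

$$M_1M_4-M_2M_3=\tfrac14[M_2,M_4]-\tfrac1{10}[M_1,M_5]+\tfrac1{10}M_5 .$$

Each $M_k$ is estimated by $\mathrm{He}_k(X-\theta)$, and the brackets are produced by alternating such corrections.

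4) If no rate is required and most samples are correctly labeled, neither $K$ nor $\eta$ is needed. The next proposition shows this by a recursive version of the deconvolution median (cf. [17]).

*Proposition 2:* Under A1)–A4), there is one algorithm for which $\theta_t\to\mu_1$ almost surely whenever $\epsilon_1>1/2$.

*Proof:* We work in each coordinate separately, so let $N=1$; distinctness of the means will not be used. Put $\omega_t=(\frac12\log t)^{1/2}$ and

$$\psi_t(y)=\frac2{\pi t}\int_0^1(1-x)\,e^{\omega_t^2x^2/2}\,\frac{\sin\omega_txy}{x}\,dx.$$

The mean increment at $\theta$ is $t^{-1}\sum_j\epsilon_jG(\omega_t(\mu_j-\theta))$, where

$$G(v)=\frac2\pi\int_0^1(1-x)\frac{\sin xv}{x}\,dx.$$

Since $G'(v)=2(1-\cos v)/(\pi v^2)$, the function $G$ increases from $-1$ to $1$. Using $e^{cx^2}-1\le x^2(e^c-1)$, we obtain $|t\psi_t|\le e^{\omega_t^2/2}=t^{1/4}$. Thus the increments tend to zero, and the series of their martingale parts converges almost surely.

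Fix $\eta>0$. For large $t$, the mean increment is at most $-c/t$, with $c>0$, whenever $\theta_t\ge\mu_1+\eta$. So $\theta_t$ falls below $\mu_1+\eta$ infinitely often, and the heights of its excursions above that level tend to zero. Hence $\limsup\theta_t\le\mu_1$. The lower limit is treated in the same way. ∎

## V. A LIMIT ON THE RATE OF CONVERGENCE

Two more known results are used. The first combines the Remez inequality of Brudnyi and Ganzburg [18] with Bernstein's growth estimate for polynomials. The second is a case of the martingale central limit theorem [19, Th. 35.12].

*Lemma 5:* Let $S\subset\mathbb R^D$ have positive measure, and let $B\subset\mathbb C^D$ be bounded. There is a constant $C$ such that $\sup_B|P|\le C^n\sup_S|P|$ for every real polynomial $P$ of degree at most $n$.

*Lemma 6:* Consider a sequence of finite sums of martingale differences. If the summands are bounded by constants tending to zero, and the sums of their conditional variances tend to one in probability, then the sums converge in law to a standard normal variable.

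*Proposition 3:* Assume A1)–A4). For every algorithm (1) and every $\gamma>\gamma^*$,

$$\Pr\{\theta_t-\mu_1=O(t^{-\gamma})\}=0$$

at almost every point of $\Omega$.

*Proof:* Suppose the contrary. We shall show that the mean dynamics then contract too little for the estimate to converge to $\mu_1$.

*Step 1: Reductions.* Decrease $\gamma$ so that $\gamma^*<\gamma<1/2$. By equivariance, the law of the errors depends only on the $\epsilon_j$ and the $\mu_j-\mu_1$, so we put $\mu_1=0$. By Fubini's theorem and countable additivity, there are $t_0$, $\beta>0$ and a bounded set $S$ of positive measure in the coordinates $(\epsilon_2,\dots,\epsilon_m,\mu_2,\dots,\mu_m)$ such that

$$\mathcal E=\{|\theta_t|\le t^{-\gamma}\text{ for all }t\ge t_0\}$$

has probability at least $\beta$ on $S$. We write $\nu\in S$ for the corresponding measures. All constants below are uniform on $S$.

For $t\ge t_0$, redefine $\psi_t$ to be zero wherever $|\psi_t|>2t^{-\gamma}$. This changes no path in $\mathcal E$. We may therefore assume $|\psi_t|\le2t^{-\gamma}$.

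Let $w(y)$ be the probability density proportional to $\exp(-|y|^2/2+c|y|)$. Take $c$ so large that $p(y+x)$ and its first two derivatives are bounded by $Cw(y)$ for $|x|\le1$. We also have $\phi\le Cw$ and $w(y)\le e^{C(1+|y|)}p(y)$. Define

$$c_t=\int\psi_tw,\qquad \sigma_t^2=\int|\psi_t-c_t|^2w\le4t^{-2\gamma}.$$

Fix $\delta>0$ with

$$2\delta<\gamma,\qquad (d+3)\delta<(d+1)\gamma-\tfrac12 .\tag{7}$$

We work in a window $[T,2T]$, where $T=2^H$ is large, and put

$$s=T^{-\gamma},\qquad \rho=sT^\delta,\qquad \kappa=H^3\rho,\qquad n=\lceil6\log T/\log\log T\rceil .$$

The mean increment at $\theta$ is

$$g_t(\theta)=\int\psi_t(y)p(y+\theta)\,dy=\int h_t(u-\theta)\,d\nu(u),\qquad h_t(v)=\int\psi_t(y)\phi(y-v)\,dy.$$

The function $h_t$ is entire. The Cauchy–Schwarz inequality gives $|h_t(v)-c_t|\le C\sigma_te^{|v|^2/2}$ on $\mathbb C^N$. By Cauchy's estimate at radius $\sqrt i$, the homogeneous part of $h_t$ of degree $i\ge1$ is at most $C\sigma_t(eR^2/i)^{i/2}$ on $|v|\le R$.

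Let $\tilde g_t$ be obtained from $g_t$ by truncating $h_t$ at degree $n$. On the complex polydisc of radius 3 about the origin,

$$|\tilde g_t-g_t|\le\sigma_tT^{-2},\qquad |\tilde g_t-c_t|\le C\sigma_t.\tag{8}$$

For $T\le a\le b\le2T$, let $\Phi_{a,b}=\mathrm{id}+F_{a,b}$ be the composition of the maps $\mathrm{id}+\tilde g_t$, $a\le t<b$, in order of time. Sums over an interval $[a,b]$ run over $a\le t<b$. Call the interval

- *quiet* if $\sum\sigma_t^2\le2s^2T^\delta$;
- *short* if it is quiet and $\sum\sigma_t\le s\kappa^{-d}$;
- *flat* if every component of every $F_{t,b}$, $a\le t\le b$, has modulus at most $T^{-\delta}$ on the unit polydisc, for all $\nu\in S$.

*Step 2: A function of degree less than $m$ that is small at the true mean is small everywhere.* Let $\mathcal P_r^n$ be the subspace of $\mathcal P_r$ with kernels of degree at most $n$ in each of the $r$ arguments. For $0\le\ell\le H$, let $\|F\|_\ell$ be the supremum of the moduli of the components of $F$, over $\nu\in S$ and the polydisc of radius $3-\ell/H$. We claim that

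$$\|P\|_0\le T^{o(1)}\sup_{\nu\in S}|P(0;\nu)|\qquad\text{for all }P\in\mathcal P^n_{m-1}.\tag{9}$$

Indeed, $P(0;\nu)$ is a polynomial of degree $O(n)$ in the coordinates of $S$. Lemma 5 bounds it, with loss $C^n$, on the set where $\epsilon_1=0$ and all $|\mu_j|\le1$. This set contains every probability measure with at most $m-1$ atoms in the unit ball.

Take the kernel $Q$ symmetric, and write $r=m-1$. Polarization gives

$$Q(v_1,\dots,v_r)=\frac1{r!}\sum_{\emptyset\ne I\subset\{1,\dots,r\}}(-1)^{r-|I|}|I|^r\,P\Big(0;\frac1{|I|}\sum_{i\in I}\delta_{v_i}\Big).$$

This bounds $Q$ on a product of real unit balls. A second use of Lemma 5 bounds it on any fixed bounded complex set. Since $C^n=T^{o(1)}$, (9) follows.

*Step 3: Separation of the noise.* Put $\bar\theta_t=\theta_t1\{|\theta_t|\le s\}$ and

$$\xi_t=\psi_t(X_{t+1}-\bar\theta_t)-g_t(\bar\theta_t).$$

These are martingale differences, bounded by $4s$, with conditional second moments at most $C\sigma_t^2$. We claim that if $[a,b]$ is quiet and flat, then for every $\nu\in S$,

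$$E\Big[1_{\mathcal E}\,\Big|F_{a,b}(0)+\sum\xi_t\Big|\Big]\le Cs.\tag{10}$$

Let $z_t=\bar\theta_t+\tilde g_t(\bar\theta_t)$, which is $O(s)$. On $\mathcal E$ we have $\theta_{t+1}=z_t+\xi_t+O(T^{-2})$ and $\Phi_{t,b}(\theta_t)=\Phi_{t+1,b}(z_t)$. By flatness and Cauchy's estimates, the first two derivatives of $F_{t,b}$ are $O(T^{-\delta})$ near the origin. Hence, on $\mathcal E$,

$$\Phi_{t+1,b}(\theta_{t+1})-\Phi_{t,b}(\theta_t)=\xi_t+DF_{t+1,b}(z_t)\xi_t+O(|\xi_t|^2+T^{-2}).$$

The left sides add up to $\theta_b-\Phi_{a,b}(\theta_a)=-F_{a,b}(0)+O(s)$. The second terms on the right form a martingale of $L^2$ norm $O(sT^{-\delta/2})$. The remainders have total expectation $O(s^2T^\delta+T^{-1})=O(s)$. This proves (10).

*Step 4: Short intervals.* For any integer $j$, let $\Delta_\ell^j(F)$ be the distance in $\|\cdot\|_\ell$ from $F$ to the fields with components in $\mathcal P^n_{\lfloor2^j\rfloor}$. For $j<0$ these are the constant fields. We show by induction on $\ell\le H$ that every short interval with $b-a\le2^\ell$ satisfies

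$$\|F_{a,b}\|_\ell\le\rho,\tag{11}$$

$$\Delta_\ell^j(F_{a,b})\le C_0(1+1/H)^\ell\,\kappa^{j+1}\sum\sigma_t\qquad\text{for all }j.\tag{12}$$

Inequality (12) says that each doubling of the degree costs a factor $\kappa$.

For $\ell=0$, the field $F_{a,b}$ is zero or $\tilde g_a$. The latter is $O(s)$ and has components in $\mathcal P_1^n$. Both assertions follow from (8) and $\kappa\le1$, with a fixed $C_0$.

Now let $b-a\le2^{\ell+1}$. Split the interval into two parts of length at most $2^\ell$. Both are short; call their displacements $F$ and $G$. Since $\rho<1/H$, on the polydisc of radius $3-(\ell+1)/H$ we have

$$F_{a,b}=F+G\circ(\mathrm{id}+F)=F+G+\sum_{|\alpha|\ge1}\frac{\partial^\alpha G}{\alpha!}F^\alpha.\tag{13}$$

In particular, $\|F_{a,b}\|_{\ell+1}\le2\rho$.

Let $\Lambda=C_0(1+1/H)^\ell\sum\sigma_t$, the sum being over $[a,b]$. The term $F+G$ contributes at most $\Lambda\kappa^{j+1}$ to $\Delta^j_{\ell+1}(F_{a,b})$.

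For a term with $|\alpha|=i$, choose best approximations $P$ to $F$ and $\tilde P$ to $G$ with components in $\mathcal P^n_{\lfloor2^{j-i}\rfloor}$. They exist because this space is finite-dimensional, and their norms are at most $2\rho$. Since $i+1\le2^i$, the field $(\partial^\alpha\tilde P)P^\alpha/\alpha!$ has components in $\mathcal P^n_{\lfloor2^j\rfloor}$. It vanishes when $i>j$, because $\tilde P$ is then constant. By Cauchy's estimates, it differs from the corresponding term of (13) by at most

$$H^i\big[\rho^i\Delta_\ell^{j-i}(G)+i(2\rho)^i\Delta_\ell^{j-i}(F)\big]\le i\Big(\frac{2H\rho}\kappa\Big)^i\Lambda\kappa^{j+1}.$$

There are at most $N^i$ multi-indices of order $i$, and $\sum_{i\ge1}i(2N/H^2)^i\le1/H$ for large $H$. This proves (12) at level $\ell+1$.

It remains to improve $2\rho$ to $\rho$. The bound $2\rho$ holds for all subintervals as well, and $2\rho\le T^{-\delta}$ by (7). So $[a,b]$ is flat, and (10) gives

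$$\beta\,|F_{a,b}(0)|\le Cs+E\Big|\sum\xi_t\Big|\le CsT^{\delta/2}\qquad(\nu\in S).$$

Apply (12) with $j=d-1$, noting that $2^{d-1}\le m-1$ and $\kappa^d\sum\sigma_t\le s$. It yields a field $P$ with components in $\mathcal P^n_{m-1}$ and $\|F_{a,b}-P\|_{\ell+1}\le Cs$. Thus $|P(0;\nu)|\le CsT^{\delta/2}$ on $S$. By (9),

$$\|F_{a,b}\|_{\ell+1}\le sT^{\delta/2+o(1)}\le\rho$$

for large $T$, uniformly in $\ell$. The induction is complete.

*Step 5: Every quiet interval is flat.* On a quiet interval, the Cauchy–Schwarz inequality gives $\sum\sigma_t\le CsT^{(1+\delta)/2}$. Each $\sigma_t$ is at most $2s\le\frac12s\kappa^{-d}$. The interval can therefore be cut into at most $1+C\kappa^dT^{(1+\delta)/2}$ short pieces.

By (11), each piece moves the coordinates of a point in the polydisc of radius 2 by at most $\rho$. For a point of the unit polydisc, the total movement is at most

$$\rho+CH^{3d}\,T^{(d+1)(\delta-\gamma)+(1+\delta)/2}\le T^{-\delta},$$

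by (7), so the point never leaves the larger polydisc. The same argument applies to every subinterval, which proves flatness. This is where $\gamma>\gamma^*$ is used.

*Step 6: Every sufficiently late window is quiet.* From now on fix one $\nu\in S$. Suppose that infinitely many windows are not quiet. Since $\sigma_t^2\le4s^2$, each of them contains an interval $[T,b]$ with

$$s^2T^\delta\le\sum\sigma_t^2\le2s^2T^\delta .$$

This interval is quiet, and hence flat.

Let $v_{t,i}(x)$ be the variance of coordinate $i$ of $\psi_t(X_{t+1}-x)$. In the identity

$$\sigma_t^2=\tfrac12\iint|\psi_t(y)-\psi_t(y')|^2w(y)w(y')\,dy\,dy',$$

separate the region $|y|,|y'|\le3\sqrt{\log T}$, on which $w\le T^{o(1)}p$. This gives

$$\sigma_t^2\le T^{o(1)}\sum_iv_{t,i}(0)+s^2T^{-2}.$$

So for some $i$ the sum $v=\sum_tv_{t,i}(0)$ is at least $s^2T^{\delta-o(1)}$.

The bounds on the derivatives of $p$ give $|v_{t,i}(x)-v_{t,i}(0)|\le C|x|\sigma_t^2$ for $|x|\le1$. The conditional variances of the coordinates $\xi_{t,i}$ therefore add up to $v+O(s^3T^\delta)=v(1+o(1))$. Also $|\xi_t|\le4s=o(\sqrt v)$. By Lemma 6, $\sum\xi_{t,i}/\sqrt v$ converges in law to a standard normal variable.

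On the other hand, (10) and Markov's inequality place $\sum\xi_{t,i}$ in a nonrandom interval of length $O(s)=o(\sqrt v)$ with probability at least $\beta/2$. This is a contradiction.

*Step 7: The density of the estimate stays bounded.* If $\theta_t$ has density $q$, then $\theta_{t+1}$ has density

$$(\mathcal T_tq)(z)=\int q(z-\psi_t(y))\,p(y+z-\psi_t(y))\,dy.$$

Since $\theta_1=X_1$, every $\theta_t$ has a density.

Fix a large power of two $T_1$. Let $\mathcal A$ be the event that the density of $\theta_{T_1}$, evaluated at $\theta_{T_1}$, is at most $L$. Choose $L$ so that $\Pr(\mathcal E\cap\mathcal A)\ge\beta/2$. For $t\ge T_1$, let $q_t$ be the subprobability density of $\theta_t$ on the event

$$\mathcal A\cap\{|\theta_r|\le r^{-\gamma}\text{ for }T_1\le r\le t\}.$$

Then $q_{T_1}\le L$, $q_{t+1}\le\mathcal T_tq_t$ and $\int q_t\ge\beta/2$. Moreover, $q_t$ vanishes for $|z|>t^{-\gamma}$.

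In a window $[T,2T]$, put $J_t=\det D\Phi_{t,2T}$. The window is quiet and flat by Steps 5 and 6. Hence, on the real ball of radius $1/2$, we have $J_t=1+O(T^{-\delta})$, and $J_t$ has bounded first and second derivatives. We claim that for $|z|\le s$,

$$(\mathcal T_tJ_t)(z)\le\big(1+C\sigma_t^2+CT^{-2}\big)J_{t+1}(z).\tag{14}$$

By (8) and the contraction principle, there is $x=O(s)$ with $x+\tilde g_t(x)=z$. Put $\zeta(y)=\psi_t(y)-\tilde g_t(x)$, so that $z-\psi_t(y)=x-\zeta(y)$ and $\zeta=O(s)$. By (8) and Cauchy's estimates,

$$\int|\zeta|^2w\le C\sigma_t^2,\qquad \int\zeta(y)\,p(y+x)\,dy=O(T^{-2}),$$

$$\int\zeta(y)\cdot\nabla p(y+x)\,dy=\operatorname{div}g_t(x)=\operatorname{div}\tilde g_t(x)+O(T^{-2}).$$

Expand $J_t(x-\zeta)\,p(y+x-\zeta)$ to first order in $\zeta$. The remainder is at most $C|\zeta|^2w(y)$, so

$$(\mathcal T_tJ_t)(z)=J_t(x)\big(1-\operatorname{div}\tilde g_t(x)\big)+O(\sigma_t^2+T^{-2}).$$

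Since $D\tilde g_t=O(\sigma_t)$, the chain rule gives

$$J_t(x)=J_{t+1}(z)\big(1+\operatorname{div}\tilde g_t(x)+O(\sigma_t^2)\big).$$

The divergence terms cancel to first order, and (14) follows.

The operators $\mathcal T_t$ are positive, so (14) can be iterated through the window. As $J_{2T}=1$, we obtain

$$\sup q_{2T}\le\exp\{C(T^{-\delta}+s^2T^\delta+T^{-1})\}\,\sup q_T .$$

The product of these factors over $T=T_1,2T_1,4T_1,\dots$ converges. Thus the $q_T$ are uniformly bounded along this sequence, and

$$\beta/2\le\int q_T\le CT^{-N\gamma}\to0.$$

This contradiction proves the proposition. ∎

### Implications of Proposition 3

1) The exponent in Proposition 1 cannot be improved on any parameter set of positive measure. It does not help to know that mislabeling is rare, that the classes are far apart, or that the parameters lie in a given small ball.

2) An exceptional null set is unavoidable. If $\bar\mu-\mu_1$ equals a prescribed vector $c$, then $\psi_t(y)=(y-c)/t$ gives the corrected sample mean, which attains every exponent below $1/2$.

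3) The bound covers restrictive updating with any nonrandom gains, thresholds and zone shapes.

## VI. DISCUSSION

The wrong limits found in [1] are not forced by the form of the recursion. For normal classes with a common known covariance, an algorithm that stores only its current estimate can learn the true mean without knowing the mislabeling probabilities. The form does limit the speed. By Propositions 1 and 3, the reciprocal of the best exponent increases by two each time the number of classes doubles. By (5), the loss comes from requiring the stored vector to be accurate at all times.

The algorithm of Proposition 1 uses the exact value of $m$ and is designed for a given compact set. No attempt has been made to obtain practical constants. Proposition 3 concerns pathwise rates and makes no assertion about rates in probability or in mean square. Finally, Proposition 1 attains the best exponent with probability $1-\eta$, while Proposition 2 gives convergence with probability one but no rate. Whether the exponent $\gamma^*$ can be attained with probability one is not settled here.

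## REFERENCES

[1] A. Pathak-Pal and S. K. Pal, "Learning with mislabeled training samples using stochastic approximation," *IEEE Trans. Syst., Man, Cybern.*, vol. SMC-17, no. 6, 1987.

[2] Y. T. Chien, "The threshold effect of a nonlinear learning algorithm for pattern recognition," *Inform. Sci.*, vol. 2, 1970.

[3] A. Pal (Pathak) and S. K. Pal, "Effect of wrong samples on the convergence of learning processes. II. A remedy," *Inform. Sci.*, vol. 60, pp. 77–105, 1992.

[4] D. M. Titterington, "Recursive parameter estimation using incomplete data," *J. Roy. Statist. Soc. B*, vol. 46, 1984.

[5] O. Cappé and E. Moulines, "On-line expectation–maximization algorithm for latent data models," *J. Roy. Statist. Soc. B*, vol. 71, 2009.

[6] A. Raghunathan, R. Krishnaswamy, and P. Jain, "Learning mixture of Gaussians with streaming data," arXiv:1707.02391, 2017.

[7] I. Diakonikolas, G. Iakovidis, D. M. Kane, and T. Pittas, "Efficient multivariate robust mean estimation under mean-shift contamination," arXiv:2502.14772, 2025.

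[8] T. M. Cover, "Hypothesis testing with finite statistics," *Ann. Math. Statist.*, vol. 40, 1969.

[9] T. Berg, O. Ordentlich, and O. Shayevitz, "Statistical inference with limited memory: A survey," arXiv:2312.15225, 2023.

[10] J.-S. Li and N. Khaneja, "Ensemble control of Bloch equations," *IEEE Trans. Automat. Contr.*, vol. 54, 2009.

[11] A. Agrachev, Yu. Baryshnikov, and A. Sarychev, "Ensemble controllability by Lie algebraic methods," arXiv:1603.07133, 2016.

[12] F. Jean and P.-V. Koseleff, "Elementary approximation of exponentials of Lie polynomials," in *Proc. AAECC-12*, Lecture Notes in Computer Science, vol. 1255, 1997.

[13] A. M. Childs and N. Wiebe, "Product formulas for exponentials of commutators," *J. Math. Phys.*, vol. 54, 2013.

[14] C. M. Dawson and M. A. Nielsen, "The Solovay–Kitaev algorithm," *Quantum Inf. Comput.*, vol. 6, 2006.

[15] B. G. Lindsay, "Moment matrices: Applications in mixtures," *Ann. Statist.*, vol. 17, 1989.

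[16] C. B. Chittineni, "Learning with imperfectly labeled patterns," *Pattern Recognition*, vol. 12, 1980.

[17] P. Hall and S. N. Lahiri, "Estimation of distributions, moments and quantiles in deconvolution problems," *Ann. Statist.*, vol. 36, 2008.

[18] Yu. A. Brudnyi and M. I. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Math. USSR-Izv.*, vol. 7, 1973.

[19] P. Billingsley, *Probability and Measure*, 3rd ed. New York: Wiley, 1995.
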